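\documentclass{article}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Prescribing the polynomials in the RKHS\\ of a translation-invariant kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine which spaces of polynomials occur in reproducing kernel Hilbert spaces of integrable translation-invariant kernels on bounded domains. In one dimension there are only two possibilities, all polynomials or none. In higher dimensions every space invariant under translations and $x\mapsto-x$ occurs. Even the size of the cube at which each polynomial leaves the Hilbert space can be prescribed.
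\end{abstract}

\section{Introduction}

By a \emph{kernel} we mean a real-valued positive-definite function $\Phi\in C(\R^d)\cap L^1(\R^d)$. It can be written as
\[
 \Phi(x)=\check S(x):=\int_{\R^d}S(\xi)e^{\ii x\cdot\xi}\dif\xi,
\]
where the \emph{spectral density} $S\ge0$ is even, continuous, bounded and integrable. The reproducing kernel Hilbert space (RKHS) $H(\R^d)$ of $\Phi(x-y)$ consists of the real functions $\check g$ with $\int|g|^2/S<\infty$ \cite[Theorem~10.12]{Wendland}. Their restrictions to a set $\Omega$ form $H(\Omega)$. Let $\Pol$ be the space of real polynomials on $\R^d$. We call $\Pol\cap H(\Omega)$ the \emph{polynomial part} of $H(\Omega)$. It consists of the polynomial trends that cannot be detected with certainty from a Gaussian field with covariance $\Phi$ observed on $\Omega$.

Let $\Omega$ be bounded with non-empty interior. The polynomial part is trivial for the Gaussian kernel \cite{Minh,Steinwart} and for other analytic kernels \cite{SunZhou}. Dette and Zhigljavsky \cite{DZ} reach the same conclusion from moment determinacy of the spectral measure. Karvonen \cite{Karvonen} shows that the polynomial part is $\{0\}$ if $S$ decays exponentially, and is $\Pol$ if $S$ has a radial minorant of Beurling--Malliavin type. For integrable kernels, each of these results gives either all polynomials or none. On the line, known theorems of Krein and Poltoratski leave no other option.

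\begin{proposition}\label{prop:line}
Let $d=1$. If $H(\Omega)$ contains a non-zero polynomial for one set $\Omega$ with non-empty interior, then it contains all polynomials for every bounded $\Omega$.
\end{proposition}
\begin{proof}
Deferred to Section~\ref{sec:proofs}.
\end{proof}

Is it always all or nothing? If $H(\Omega)$ contains the constants, must it contain the linear functions, and must it keep the constants when $\Omega$ grows? An atom at the origin of the spectrum would supply the constants alone \cite[Corollary~1.1]{DZ}, but integrability of $\Phi$ rules out atoms. We show that for $d\ge2$ all three answers are negative, and we find every possibility: the only constraints are those imposed by linearity, translation and reflection.

The proof foliates frequency space by the level sets $\xi_1^2-\xi_2^2=s$ and puts the tail of $S$ on thin shells around $s=\pm j^{3/2}$. A polynomial is written as the residue at $s=0$ of a family of solutions to the Klein--Gordon equation with parameter $s$. The shells carry barely enough mass to control such residues. Squeezing the mass of many consecutive shells towards a hypersurface $F=0$ keeps the norms of chosen solutions of $F(-\ii\partial)p=0$ bounded and makes those of non-solutions large. This is repeated with infinitely many hypersurfaces.

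Three of the ingredients have precedents. Measures on the zeros of a canonical product, at the threshold of polynomial density, go back to Hamburger; see Borichev and Sodin \cite{BS}. Expanding solutions in exponentials on a characteristic variety is the idea of the Ehrenpreis--Palamodov principle \cite{Ehrenpreis}. Destroying analytic structure by a limit of algebraic varieties comes from the polynomial hulls of Stolzenberg and Wermer \cite{Stolzenberg,Wermer}; a hull without bounded point derivations is constructed in \cite{CGI}. In that language, $1\in H(\Omega)$ says that the frequency $0$ is a bounded point evaluation, and $x_k\in H(\Omega)$ says that it carries a bounded point derivation. For bounded point evaluations in the multivariate moment problem, see \cite{KP}.

\section{Results}

Call a kernel \emph{smooth and strict} if $\Phi\in C^\infty(\R^d)$ and $S(\xi)>0$ for all $\xi$. We first describe the polynomial parts that do not depend on the domain.

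\begin{theorem}[Prescribed polynomials]\label{thm:spaces}
Let $d\ge2$ and let $W$ be a linear subspace of $\Pol$, of finite or infinite dimension. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a kernel such that $\Pol\cap H(\Omega)=W$ for every bounded $\Omega\subset\R^d$ with non-empty interior.
\item[(ii)] $W$ is invariant under translations and under $p\mapsto p(-\,\cdot)$.
\end{enumerate}
The kernel in (i) can be taken smooth and strict.
\end{theorem}

To record dependence on the domain, define the \emph{radius} of a polynomial by
\[
 \rho_\Phi(p)=\sup\{R>0: p\in H([-R,R]^d)\},\qquad \sup\emptyset=0.
\]
Proposition~\ref{prop:line} says that for $d=1$ the radii of non-zero polynomials are all zero or all infinite. Our main result characterises $\rho_\Phi$ in every other dimension.

\begin{theorem}[Prescribed radii]\label{thm:radii}
Let $d\ge2$. A function $\rho\colon\Pol\to[0,\infty]$ equals $\rho_\Phi$ for some kernel $\Phi$ if and only if $\rho(0)=\infty$ and
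\begin{equation}\label{eq:axioms}
 \rho(ap+bq)\ge\min\{\rho(p),\rho(q)\},\qquad
 \rho(\partial_kp)\ge\rho(p),\qquad
 \rho(p(-\,\cdot))=\rho(p)
\end{equation}
for all $p,q\in\Pol$, $a,b\in\R$ and $1\le k\le d$. In that case there is a smooth and strict kernel such that, for all $p\in\Pol$ and $R>0$,
\begin{equation}\label{eq:exact}
 p\in H([-R,R]^d)\iff R<\rho(p).
\end{equation}
\end{theorem}

Each of these behaviours occurs arbitrarily close to any given kernel.

\begin{theorem}[Density]\label{thm:dense}
Let $d\ge2$ and let $\rho$ satisfy $\rho(0)=\infty$ and \eqref{eq:axioms}. The smooth and strict kernels that satisfy \eqref{eq:exact} are dense in the set of all kernels for the norm $\|\cdot\|_{L^1}+\|\cdot\|_{L^\infty}$.
\end{theorem}
\begin{proof}[Proofs]
All three theorems are proved in Section~\ref{sec:proofs}.
\end{proof}

The spectral densities we construct are continuous but oscillate rapidly at infinity. We do not know whether $\Phi$ can be taken in the Schwartz class.

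\section{Examples}

Throughout this section $d\ge2$, and $\Omega$ is bounded with non-empty interior.

\subsection{Constants only}

Take $W=\R$ in Theorem~\ref{thm:spaces} and let $X$ be the centred Gaussian field with the resulting covariance. By the Cameron--Martin theorem, the laws of $p+X$ and $q+X$ on $\Omega$ are equivalent if the polynomial $p-q$ is constant, and singular otherwise. Thus an arbitrarily small window distinguishes any two slopes without error, while no bounded window does so for two intercepts.

\subsection{Solutions of differential equations}

The polynomial solutions of a system of constant-coefficient equations, each with an even or an odd symbol, satisfy (ii) of Theorem~\ref{thm:spaces}. For instance, there is a kernel such that a polynomial lies in $H(\Omega)$ if and only if it is harmonic. There is no kernel that does the same on all $\Omega$ for the heat equation $\partial_2p=\partial_1^2p$, because $x_1^2+2x_2$ solves it and $x_1^2-2x_2$ does not.

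\subsection{Degrees that depend on the domain}

For any sequence $\infty\ge r_0\ge r_1\ge\dots\ge0$, the function given by $\rho(0)=\infty$ and $\rho(p)=r_{\deg p}$ for $p\ne0$ satisfies \eqref{eq:axioms}. The choice $r_n=1/n$ gives a single kernel such that, for every $R>0$, the polynomials in $H([-R,R]^d)$ are exactly those of degree less than $1/R$.

\section{Proofs}\label{sec:proofs}

For a finitely supported real measure $\nu$, write $\nu(f)=\int f\dif\nu$ and $\hat\nu(\xi)=\int e^{\ii x\cdot\xi}\dif\nu(x)$. By \cite[Theorem~3.11]{Paulsen}, a real function $f$ lies in $H(\Omega)$ if and only if there is $C$ such that
\begin{equation}\label{eq:criterion}
 |\nu(f)|^2\le C\int|\hat\nu|^2S\qquad\text{for all such $\nu$ supported in }\Omega.
\end{equation}
The letters $C$ and $c$ denote positive constants that may change from line to line.

\begin{proof}[Proof of Proposition~\ref{prop:line}]
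Let $\mathcal E_R$ be the span of the functions $\xi\mapsto e^{\ii x\xi}$, $|x|\le R$. We use two known results, which are not needed elsewhere. First, since $S$ is bounded, $\mathcal E_R$ is dense in $L^2(S)$ either for every $R>0$ or for none \cite[Theorem~4]{Poltoratski}. Second, if $\mathcal E_R$ is not dense, its $L^2(S)$ unit ball is uniformly bounded on compact subsets of $\C$ (Krein's alternative; see \cite{DM}).

Suppose that $f\in H(\R)$ equals a polynomial $p\ne0$ on an interval. A finite difference of $f$ of order $\deg p+1$ and small step vanishes on an interval. It is non-zero because its Fourier transform is non-zero. Hence some $\mathcal E_R$ is not dense, so none is. Cauchy's estimates now give \eqref{eq:criterion} for $x^n$ on every $[-R,R]$, since $|\nu(x^n)|=|\hat\nu^{(n)}(0)|$.
\end{proof}

From now on $d\ge2$. The proof of Theorem~\ref{thm:radii} rests on six lemmas.

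\paragraph{A weight on the line.}
Put $\gamma=\pi/\sqrt3$ and $\delta=1/(200d)$. For $j\ge1$ let
\[
 \lambda_j=j^{3/2},\quad \ell_j=e^{-5\gamma j/4},\quad M_j=e^{-2(1-\delta)\gamma j},\quad
 \varepsilon_j=e^{-6\delta\gamma j},\quad I_j=[\lambda_j,\lambda_j+3\ell_j].
\]
Fix $\psi\in C_c^\infty(0,3)$ with $0\le\psi\le1$ and $\psi=1$ on $[1,2]$, and set
\[
 m_j(s)=\frac{M_j}{\ell_j}\,\psi\Big(\frac{s-\lambda_j}{\ell_j}\Big),\qquad m(s)=\sum_{j\ge1}m_j(|s|).
\]
Let $A_+(z)=\prod_j(1+z/\lambda_j)$ and $A(z)=A_+(z)A_+(-z)$. The classical formula for the indicator of a canonical product with zeros on a ray \cite[Lectures~8 and~12]{Levin} gives, uniformly in $|\vartheta|\le\pi$,
\begin{equation}\label{eq:indicator}
 \log|A_+(re^{\ii\vartheta})|\le\big(2\gamma\cos(2\vartheta/3)+o(1)\big)r^{2/3}\qquad(r\to\infty).
\end{equation}
For $y>0$ we have $A(y^{3/2})=\prod_j(1-y^3/j^3)=\Gamma(1-y)^{-1}|\Gamma(1+ye^{\ii\pi/3})|^{-2}$. The reflection formula and Stirling's formula therefore give
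\begin{equation}\label{eq:stirling}
 |A(y^{3/2})|\asymp y^{-3/2}e^{\gamma y}|\sin\pi y|\qquad(y\ge1).
\end{equation}
The first lemma says that $m$ controls residues.

\begin{lemma}\label{lem:residue}
For each $N\ge1$ there is $C_N$ with the following property. If $s^Nv(s)$ is entire and $v(s)=O(e^{C\sqrt{|s|}})$ at infinity for some $C$, then
\[
 |\Res_0v|^2\le C_N\int_\R|v(s)|^2e^{-2|s|^{3/5}}m(s)\dif s .
\]
\end{lemma}
\begin{proof}
For $\theta\in[1,2]$ put $t_j=\lambda_j+\theta\ell_j$ and $A_\theta(z)=\prod_j(1-z^2/t_j^2)$. If $x>0$ has distance at least $1/2$ from $I_k$, the ratio of the $k$th factors of $A_\theta(x)$ and $A(x)$ is $e^{O(\ell_k)}$. Since $\sum\ell_k<\infty$, \eqref{eq:stirling} gives, uniformly in $\theta$,
\[
 |A_\theta'(t_j)|\asymp|A(t_j)|/\ell_j\asymp j^{-2}e^{\gamma j}.
\]
It also gives $|A_\theta(z)|\ge|A_\theta(|z|)|\ge cj^{-3/2}e^{\gamma j}$ on the circle $|z|=(j+1/2)^{3/2}$.

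Let $T_\theta$ be the Taylor polynomial of $A_\theta$ of degree $N-1$. Its coefficients are bounded uniformly in $\theta$. The function $vT_\theta/A_\theta$ has the same residue at $0$ as $v$, and its integrals over the above circles tend to zero. By the residue theorem,
\[
 |\Res_0v|\le C_N\sum_jj^{2N+2}e^{-\gamma j}\big(|v(t_j)|+|v(-t_j)|\big).
\]
Average over $\theta$ and apply the Cauchy--Schwarz inequality. This proves the claim, because $M_j\int_1^2|v(\pm t_j)|^2\dif\theta\le\int_{\pm I_j}|v|^2m$ and $\sum_jj^{4N+4}e^{-2\delta\gamma j}e^{2j^{9/10}}<\infty$.
\end{proof}

The control is lost if the mass of the positive intervals is reduced by $\varepsilon_j^2$.

\begin{lemma}\label{lem:dense}
Let $\tau$ be a finite positive measure without atoms, carried by the union of a bounded interval and the intervals $\pm I_j$. Suppose that
\begin{equation}\label{eq:tau}
 \tau(I_j)\le Cj^CM_j\varepsilon_j^2,\qquad \tau(-I_j)\le Cj^CM_j .
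\end{equation}
Then $s^N\C[s]$ is dense in $L^2(\tau)$ for every $N$.
\end{lemma}
\begin{proof}
Let $f\perp s^N\C[s]$. The measure $\mu_0=s^N\bar f\tau$ annihilates all polynomials, and by the Cauchy--Schwarz inequality
\[
 |\mu_0|(I_j)\le Cj^Ce^{-(1+5\delta)\gamma j},\qquad |\mu_0|(-I_j)\le Cj^Ce^{-(1-\delta)\gamma j}.
\]
Put $Y(z)=A_+((2\delta)^{3/2}z)$ and $\mu=Y\mu_0$. By \eqref{eq:indicator}, $|Y|\le e^{(4\delta+o(1))\gamma j}$ on $I_j$ and $|Y|\le e^{(-2\delta+o(1))\gamma j}$ on $-I_j$. The Taylor polynomials of $Y$ are dominated by $Y(|s|)$ and $4\delta<1-\delta$, so $\mu$ also annihilates all polynomials. Moreover, $|\mu|(\pm I_j)\le e^{-(1+\delta-o(1))\gamma j}$. Hence
\begin{equation}\label{eq:mudecay}
 \int e^{b|t|^{2/3}}\dif|\mu|(t)<\infty,\qquad b=(1+\delta/2)\gamma.
\end{equation}
By \eqref{eq:stirling}, $|A|\le Ce^{\gamma j}\ell_j\to0$ on $\pm I_j$. In particular $A$ is bounded on the support of $\mu$.

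We claim that $A\mu$ annihilates all polynomials. Let $z=x+\ii$ with $x$ real and $|x|$ large, and let $n=\lfloor\frac23b|x|^{2/3}\rfloor$. The inequality $y\le e^{y-1}$ with $y=|t/x|^{2/3}$ gives $|t/x|^n\le\exp(b|t|^{2/3}-b|x|^{2/3}+3/2)$. Thus
\[
 \Big|\int\frac{\dif\mu(t)}{z-t}\Big|=\Big|\int\frac{t^n\dif\mu(t)}{z^n(z-t)}\Big|\le Ce^{-b|x|^{2/3}},
\]
whereas $|A(z)|\le e^{(\gamma+o(1))|x|^{2/3}}$ by \eqref{eq:indicator}. The entire function
\[
 \int\frac{A(z)-A(t)}{z-t}\dif\mu(t)
\]
has order at most $2/3$, and these bounds show that it tends to zero along the line $\operatorname{Im}z=1$. By the Phragm\'en--Lindel\"of and Liouville theorems it vanishes identically. Therefore $\int A(t)(z-t)^{-1}\dif\mu(t)$ decays faster than any power on that line. If the moments of $A\mu$ of order less than $k$ vanish, then $z^{k+1}$ times this integral tends to the $k$th moment, by dominated convergence and $|z/(z-t)|\le1+|t|$. The claim follows by induction.

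The measure $A\mu$ again satisfies \eqref{eq:mudecay}, so every $A^k\mu$ annihilates all polynomials. By the Weierstrass theorem so does $\phi(A)\mu$ for every continuous $\phi$. If $\phi$ vanishes near $0$, this measure has compact support and hence is zero. Thus $\mu$ is carried by the zeros of $A$. Since $\tau$ has no atoms, $\mu=0$ and $f=0$.
\end{proof}

\paragraph{Shells in frequency space.}
Write $\xi=(\xi_1,\eta)$, index the coordinates of $\R^{d-1}$ by $2,\dots,d$, and put
\[
 h(\xi)=\xi_1^2-\xi_2^2,\qquad D=-\ii\partial,\qquad \Box=h(D)=\partial_2^2-\partial_1^2 .
\]
For $s\ge1$ the level set $h=s$ consists of the points $\pm\xi_s(\eta)$, where $\xi_s(\eta)=(\sqrt{s+\eta_2^2},\eta)$. Let $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$ and $w_*(\eta)=\exp(-\langle\eta\rangle^{1/2})$. Then
\begin{equation}\label{eq:moderate}
 w_*(\eta+a)\le e^{|a|^{1/2}}w_*(\eta).
\end{equation}
Fix a smooth probability density $\varphi$ supported in the unit ball of $\R^{d-1}$, and put $\varphi_\varepsilon=\varepsilon^{1-d}\varphi(\cdot/\varepsilon)$. A weight is \emph{$j$-admissible} if it has the form
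\[
 w=\theta w_*+\varphi_{\varepsilon_j}*\kappa,\qquad \varepsilon_j^2\le\theta\le1,
\]
where $\kappa$ is a non-negative measure with $\int w_*^{-1}\dif\kappa\le1$. For such $w$ define
\[
 \sigma_j[w](\xi)=2|\xi_1|\,m_j(h(\xi))\,w(\sgn(\xi_1)\eta).
\]
This function is even and smooth, since $|\xi_1|\ge1$ on its support. A change of variables gives
\begin{equation}\label{eq:coarea}
 \int G\,\sigma_j[w]=\int_{I_j}m_j(s)\sum_\pm\int G(\pm\xi_s(\eta))\,w(\eta)\dif\eta\dif s .
\end{equation}
Let $\sigma_j^-$ be $\sigma_j[w_*]$ with $\xi_1$ and $\xi_2$ interchanged; it is supported where $h\in-I_j$. A \emph{configuration} is a sequence $\bw=(w_j)_{j\ge1}$ in which $w_j$ is $j$-admissible. We set
\[
 S[\bw]=\sum_{j\ge1}\big(\sigma_j[w_j]+\sigma_j^-\big).
\]
By the next lemma, $S[\bw]$ is always the spectral density of a smooth kernel.

\begin{lemma}\label{lem:shell}
Uniformly in $j$ and in $j$-admissible $w$, the function $\sigma=\sigma_j[w]$ satisfies
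\[
 \int\langle\xi\rangle^n\sigma\le C_nj^nM_j\quad(n\ge0),\qquad \|\check\sigma\|_{L^1}\le Ce^{-\gamma j/20}.
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:coarea}, because $\int\langle\eta\rangle^nw\le C_n$ and $\langle\xi_s(\eta)\rangle\le Cj\langle\eta\rangle$ for $s\in I_j$.

For the second, consider the multi-indices $\alpha$ with $\alpha_1+\alpha_2\le2$ and $\alpha_k\le1$ for $k\ge3$. The $\kappa$-measure of the unit ball about $\eta$ is at most $Cw_*(\eta)$. Hence the derivatives of $w$ of order at most $d$ are bounded by $C\varepsilon_j^{-2d}w_*$, and
\[
 \ell_j^{\alpha_1+\alpha_2}|\partial^\alpha\sigma(\xi)|\le Cj^3M_j\ell_j^{-1}\varepsilon_j^{-2d}\langle\eta\rangle^3w_*(\eta).
\]
For fixed $\eta$, the support of $\sigma$ in $\xi_1$ has measure at most $3\ell_j$. Apply the Cauchy--Schwarz inequality with the weight $(1+\ell_j^2(x_1^2+x_2^2))\prod_{k\ge3}\langle x_k\rangle$, whose reciprocal has $L^2$ norm $C/\ell_j$. By Plancherel's theorem,
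\[
 \|\check\sigma\|_{L^1}\le\frac C{\ell_j}\sum_\alpha\ell_j^{\alpha_1+\alpha_2}\|\partial^\alpha\sigma\|_{L^2}
 \le Cj^3M_j\ell_j^{-3/2}\varepsilon_j^{-2d}=Cj^3e^{-(1/8-(2+12d)\delta)\gamma j}.
\]
Finally, $1/8-(2+12d)\delta\ge0.06$.
\end{proof}

We work on the sets
\[
 \Delta_R=\{x:\ |x_1|+|x_2|\le R,\ |x_k|\le R\text{ for }k\ge3\}.
\]
For $s\ge1$ and an integrable weight $w>0$, let $\|f\|_{s,R,w}^2$ be the infimum of $\sum_\pm\int|g_\pm|^2/w$ over all representations
\[
 f(x)=\sum_\pm\int g_\pm(\eta)e^{\pm\ii\xi_s(\eta)\cdot x}\dif\eta\qquad(x\in\Delta_R).
\]
The norm $\|\cdot\|_{s,R,w}$ is countably subadditive and decreases when $w$ increases. For an entire function $v$, let $|v|_r$ be its maximum modulus on the polydisc of radius $r$ about the origin.

\begin{lemma}\label{lem:waves}
Let $0<R<R'$ and $s\ge1$. The following hold with constants that depend only on $d$, $R$ and $R'$.
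\begin{enumerate}
\item[(i)] If $\zeta\in\R^d$, $v$ is entire and $f=e^{\ii\zeta\cdot x}v$ solves $\Box f=sf$, then
\[\|f\|_{s,R,w_*}\le Ce^{|\zeta|^{1/2}}|v|_{R+2}.\]
\item[(ii)] If $w\ge\varepsilon^2w_*+t\varphi_\varepsilon(\cdot-a)$ with $t>0$, and $\zeta=\pm\xi_s(a')$ with $|a'-a|\le\varepsilon\le1$, then
\[\|e^{\ii\zeta\cdot x}\|_{s,R,w}\le t^{-1/2}+Ce^{|\zeta|^{1/2}}.\]
\item[(iii)] Let $Z=(\pi/R')(\Z+\frac12)^{d-1}$. If $f$ is entire and $\Box f=sf$, then on $\Delta_R$
\[
 f(x)=\sum_{a\in Z}\sum_\pm c_{a,\pm}e^{\pm\ii\xi_s(a)\cdot x},\qquad |c_{a,\pm}|\le C|f|_{R+2}\,e^{-c|a|^{2/3}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x=(x_1,y)$ and $\zeta=(\zeta_1,\zeta')$. Choose a bump function $\chi(y)$ that equals one on $[-R,R]^{d-1}$, is supported in the open cube of half-side $\min\{R',R+1\}$, and satisfies the Gevrey bounds $|\partial^\alpha\chi|\le C^{|\alpha|+1}\alpha!^{3/2}$. If $g$ is entire on $\C^{d-1}$, Cauchy's estimates and integration by parts bound the Fourier transform of $\chi g$ by $C|g|_{R+2}e^{-c|\eta|^{2/3}}$.

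(i) It follows that, for $k=0,1$,
\[
 \chi(y)\partial_1^kf(0,y)=\int g_k(\eta)e^{\ii\eta\cdot y}\dif\eta,\qquad
 |g_k(\eta)|\le C\langle\zeta\rangle|v|_{R+2}e^{-c|\eta-\zeta'|^{2/3}}.
\]
With $\omega=\sqrt{s+\eta_2^2}\ge1$, the function
\begin{equation}\label{eq:KG}
 \int e^{\ii\eta\cdot y}\Big(g_0(\eta)\cos\omega x_1+g_1(\eta)\frac{\sin\omega x_1}{\omega}\Big)\dif\eta
\end{equation}
solves the same equation as $f$ and has the same Cauchy data on $\{0\}\times[-R,R]^{d-1}$. It equals $f$ on $\Delta_R$ by finite speed of propagation in $(x_1,x_2)$. Expand the sine and cosine in exponentials and use \eqref{eq:moderate}.

(ii) By conjugation we may take the plus sign. Write
\[
 e^{\ii\zeta\cdot x}=\int\varphi_\varepsilon(\eta-a)e^{\ii\xi_s(\eta)\cdot x}\dif\eta+e^{\ii\zeta\cdot x}v(x).
\]
The integral has norm at most $t^{-1/2}$. On the support of its integrand $|\xi_s(\eta)-\zeta|\le3\varepsilon$, so $v$ is entire with $|v|_{R+2}\le C\varepsilon$. Apply (i) to the last term and use $\|\cdot\|_{s,R,w}\le\varepsilon^{-1}\|\cdot\|_{s,R,w_*}$.

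(iii) Expand $\chi\,\partial_1^kf(0,\cdot)$ in the orthogonal basis $(e^{\ii a\cdot y})_{a\in Z}$ of $L^2([-R',R']^{d-1})$, and replace the integral in \eqref{eq:KG} by the corresponding sum.
\end{proof}

\paragraph{Polynomials as residues.}
A \emph{family} is a function $u(s,z)$ such that $s^Nu$ is entire on $\C\times\C^d$ for some $N$, $\Box_zu=su$, and for each $r$ there is $C$ with $|u(s,\cdot)|_r\le Ce^{C\sqrt{|s|}}$ for $|s|\ge1$. We put
\[
 [u]_r=\sup_{|s|\ge1}e^{-|s|^{3/5}}|u(s,\cdot)|_r .
\]
The \emph{residue} of $u$ is its Laurent coefficient $p(z)$ of $s^{-1}$. The equation $\Box u=su$ shows that the coefficient of $s^{-1-k}$ is $\Box^kp$, so the residue determines the principal part. We say that $u$ is \emph{carried by} a polynomial $F$ if, for all large positive $s$,
\begin{equation}\label{eq:carried}
 u(s,z)=\sum_{l=1}^{l_0}c_l(s)e^{\ii\zeta_l(s)\cdot z},\qquad
 \zeta_l(s)\in\R^d,\quad h(\zeta_l(s))=s,\quad F(\zeta_l(s))=0,
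\end{equation}
where $l_0$ is fixed, $c_l=O(s^C)$, $\zeta_l=O(\sqrt s)$ and $\mathrm d\zeta_l/\mathrm ds=O(1)$.

\begin{lemma}\label{lem:family}
Let $P$ be a real polynomial of degree less than $n$, where $n\ge1$, and let
\begin{equation}\label{eq:F}
 F(\xi)=P(\xi)+\prod_{l=1}^n\big(\xi_1-(l+1)\xi_2\big).
\end{equation}
Every $p\in\Pol$ with $F(D)p=0$ is the residue of a family carried by $F$. In particular, taking $P=0$ and $n>\deg p$, every polynomial is the residue of a family.
\end{lemma}
\begin{proof}
Assume $p\ne0$ and put $N=\deg p+1$. The functional $L(G)=(G(D)p)(0)$ on formal power series vanishes on multiples of $F$ and on series of order at least $N$. In particular $F(0)=0$. Choose a finite set $\Theta\subset\{\theta\in\R^{d-1}:\theta_2=1\}$ on which no non-zero homogeneous polynomial of degree less than $N$ vanishes identically. Write $G_\theta(\xi_1,t)=G(\xi_1,t\theta)$. Then $h_\theta=\xi_1^2-t^2$ for every $\theta$, and we denote it by $h$ again.

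We claim that $L(G)=0$ if $G_\theta$ lies in the ideal $(F_\theta,h^{nN})$ for every $\theta\in\Theta$. Let $n_0\in[1,n]$ be the order of $F(\xi_1,0)$ at zero. Weierstrass division gives
\[
 G=FG_1+\sum_{k<n_0}\xi_1^kr_k(\eta).
\]
It also shows that the monomials $\xi_1^kt^l$ with $k<n_0$ and $l<N$ form a basis of the local algebra $\C[[\xi_1,t]]/(F_\theta,t^N)$. This algebra has dimension at most $nN$, so $h^{nN}$ vanishes in it, and hence so does $G_\theta$. Thus $r_k(t\theta)=O(t^N)$ for all $\theta\in\Theta$. By the choice of $\Theta$, each $r_k$ has order at least $N$, which proves the claim. Consequently, for polynomials $G$,
\[
 L(G)=\sum_{\theta\in\Theta}L_\theta(G_\theta),
\]
where $L_\theta$ is a linear functional on $\mathcal M_\theta=\C[\xi_1,t]/(F_\theta)$ that vanishes on $h^{nN}\mathcal M_\theta$.

Regard $\mathcal M_\theta$ as a $\C[s]$-module, with $s$ acting as multiplication by $h$. The leading forms of $F_\theta$ and $h$ are coprime. They therefore generate all binary forms of high degree, so the module is finitely generated. Also $F_\theta$ is coprime to $h-s_0$ for every $s_0\in\C$, so the module is torsion-free. Hence it is free, and its rank is $2n$ by B\'ezout's theorem. Fix a basis $(e_{\theta,k})_k$ and let $g_{\theta,k}\in\C[s]$ be the coordinates of $G_\theta$. Since $L_\theta$ depends only on these coordinates modulo $s^{nN}$, there are $b_{\theta,k}\in s^{-nN}\C[s]$ such that
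\[
 L(G)=\Res_{s=0}\mathcal L_s(G),\qquad \mathcal L_s(G):=\sum_{\theta,k}b_{\theta,k}(s)g_{\theta,k}(s).
\]

Next we solve $F_\theta=0$, $h=s$ for large $|s|$. After the substitution $(\xi_1,t)=s^{1/2}(x,y)$, the system reads
\[
 \prod_{l=1}^n(x-(l+1)y)+O(s^{-1/2})=0,\qquad x^2-y^2=1,
\]
and is polynomial in $(x,y,s^{-1/2})$ with real coefficients. At $s^{-1/2}=0$ it has $2n$ simple real solutions. The implicit function theorem gives $2n$ distinct solutions $(x,y)$ that are convergent power series in $s^{-1/2}$ with real coefficients. The matrix of values of the $e_{\theta,k}$ at the corresponding points $(\xi_1,t)$ is invertible, because polynomials interpolate arbitrary data at distinct points. Its entries are meromorphic in $s^{-1/2}$, so its inverse is $O(|s|^C)$. Therefore, for all large complex $s$,
\[
 \mathcal L_s(G)=\sum_lc_l(s)G(\zeta_l(s)),\qquad c_l=O(|s|^C),\quad \zeta_l=O(\sqrt{|s|}),
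\]
where the $\zeta_l$ are the points $(\xi_1,t\theta)$ just found. For large positive $s$ they have the properties listed in \eqref{eq:carried}.

Finally, put $u(s,z)=\sum_{k\ge0}\mathcal L_s((\ii z\cdot\xi)^k)/k!$. On large circles in the $s$-plane the series converges to $\sum_lc_l(s)e^{\ii\zeta_l(s)\cdot z}$, uniformly for bounded $z$. Its terms become polynomials after multiplication by $s^{nN}$, so $s^{nN}u$ is entire by the maximum principle. The exponential sum gives the growth bound and $\Box u=su$. The residue is $L(e^{\ii z\cdot\xi})=p(z)$.
\end{proof}

The last lemma allows us to move from one hypersurface to another at almost no cost.

\begin{lemma}\label{lem:approx}
Let $F$ and $p$ be as in Lemma~\ref{lem:family}, let $u$ be any family with residue $p$, and let $r,\varepsilon>0$. There are an even real polynomial $U$ with $U(0)=1$ and a family $\tilde u$ with residue $p$, carried by $FU$, such that $[u-\tilde u]_r<\varepsilon$.
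\end{lemma}
\begin{proof}
Let $u^0$ be the family from Lemma~\ref{lem:family}. Then $u-u^0$ has residue zero and so is entire. Any entire solution $v$ of $\Box v=sv$ is recovered from its Cauchy data $v_k(s,y)=\partial_1^kv(s,0,y)$, $k=0,1$, by
\[
 v=\sum_{k\ge0}(\partial_2^2-s)^k\Big(\frac{z_1^{2k}}{(2k)!}v_0+\frac{z_1^{2k+1}}{(2k+1)!}v_1\Big).
\]
Using $|\partial_2^{2l}g|_r\le(2l)!(2r)^{-2l}|g|_{3r}$ and $\binom kl\le\binom{2k}{2l}$, we get
\[
 |v(s,\cdot)|_r\le2e^{r\sqrt{|s|}}\big(|v_0(s,\cdot)|_{3r}+r|v_1(s,\cdot)|_{3r}\big).
\]
So it suffices to approximate the Cauchy data of $u-u^0$ in the norm
\[
 \sup_{|s|\ge1}e^{r\sqrt{|s|}-|s|^{3/5}}|g(s,\cdot)|_{3r}.
\]
Their Taylor polynomials in $s$ converge locally uniformly. By Cauchy's estimates on the circle of radius $2|s|$, they are uniformly $O(e^{C\sqrt{|s|}})$, so they converge in this norm. Each of the finitely many coefficients of such a Taylor polynomial is entire in $y$. It can be approximated on the polydisc by linear combinations of $e^{\ii a\cdot y}$ with $a\in\R^{d-1}$ and $a_2\ne0$, since the closed span of these functions contains all monomials.

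We may therefore take $\tilde u$ to be $u^0$ plus a finite linear combination of the entire families
\[
 s^ke^{\ii a\cdot y}\cos\Big(z_1\sqrt{s+a_2^2}\Big),\qquad
 s^ke^{\ii a\cdot y}\,\frac{\sin\big(z_1\sqrt{s+a_2^2}\big)}{\sqrt{s+a_2^2}} .
\]
Let $U$ be the product of the factors $1-\xi_2^2/a_2^2$ over the frequencies $a$ that occur.
\end{proof}

\paragraph{The construction.}
Define the \emph{cost} $\Xi_R(u;\bw)$ of a family $u$ as the supremum, over $j\ge1$ and $s\in I_j$, of
\[
 e^{-s^{3/5}}\max\big\{\|u(s,\cdot)\|_{s,R,w_j},\ \|u(-s,\iota\,\cdot)\|_{s,R,w_*}\big\},
\]
where $\iota$ interchanges $x_1$ and $x_2$. Note that $\iota$ preserves $\Delta_R$ and changes the sign of $\Box$. The cost is subadditive in $u$. If $w_j=w_*$ for all but finitely many $j$, then Lemma~\ref{lem:waves}(i) with $\zeta=0$ gives
\begin{equation}\label{eq:costcont}
 \Xi_R(u;\bw)\le C_{R,\bw}[u]_{R+2}.
\end{equation}
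Let $u$ have residue $p\in\Pol$ and let $\nu$ be finitely supported in $\Delta_R$. The Cauchy--Schwarz inequality gives
\[
 |\nu(f)|^2\le\|f\|_{s,R,w}^2\sum_\pm\int|\hat\nu(\pm\xi_s(\eta))|^2w(\eta)\dif\eta .
\]
Applying Lemma~\ref{lem:residue} to $v(s)=\nu(u(s,\cdot))$ and using \eqref{eq:coarea}, we obtain
\begin{equation}\label{eq:inclusion}
 |\nu(p)|^2\le C_p\,\Xi_R(u;\bw)^2\int|\hat\nu|^2S[\bw].
\end{equation}
The constant $C_p$ is independent of $u$ and $\bw$, because $p$ determines the order of the pole.

\begin{proof}[Proof of Theorems~\ref{thm:radii} and~\ref{thm:dense}]
The space $H(\R^d)$ is linear and invariant under translations and reflection. If $p\in H([-R,R]^d)$, then all small translates of $p$ lie in the RKHS on any given smaller cube. So does $\partial_kp$, which is a finite linear combination of such translates. Hence $\rho_\Phi(0)=\infty$ and $\rho_\Phi$ satisfies \eqref{eq:axioms}.

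Conversely, let $\rho$ have these properties. They are preserved by invertible linear changes of variables, so we may replace $[-R,R]^d$ by $\Delta_R$. For $R>0$ the set
\[
 W_R=\{p\in\Pol:\rho(p)>R\}
\]
is a linear space closed under differentiation and reflection. We must arrange that $\Pol\cap H(\Delta_R)=W_R$.

\emph{Two lists.} Enumerate as $(p_i,R_i)_{i\ge1}$ the pairs $(p,r)$ in which $r$ is a positive rational and $p$ runs through a non-empty countable spanning set of $W_r$.

Let $\mathcal R$ consist of the positive rationals and the finite positive values of $\rho$. This set is countable: the subspaces $\{\rho\ge r\}$ are nested, so $\rho$ takes finitely many values on each finite-dimensional space. For each $R\in\mathcal R$ choose a non-empty countable set of real linear functionals $\Lambda$ on $\Pol$ whose common null space is $W_R$. By reflection invariance, we may assume that each $\Lambda$ vanishes on all odd or on all even polynomials. Arrange the \emph{tasks} $(R,\Lambda)$ in a sequence in which each appears infinitely often.

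\emph{The induction.} Let $b_0$ be zero or any compactly supported spectral density of a kernel. Start with $J_0=0$ and $\bw^0=(w_*,w_*,\dots)$. At stage $k\ge1$ we construct an integer $J_k>J_{k-1}$, a configuration $\bw^k$, a number $\beta_k>0$ and functions $b_k$ and $G_k$ with the following properties. Here $(R,\Lambda)$ is the $k$th task.
\begin{enumerate}
\item[(a)] $w_j^k=w_j^{k-1}$ for $j\le J_{k-1}$, and $w_j^k=w_*$ for $j>J_k$.
\item[(b)] For each $i\le k$ there is a family $u_i$ with residue $p_i$ and $\Xi_{R_i}(u_i;\bw^k)<\beta_i$.
\item[(c)] $b_k\in C_c^\infty(\R^d)$ is even, non-negative, and positive for $|\xi|\le k$. The numbers $\|\check b_k\|_{L^1}$, $\int\langle\xi\rangle^kb_k$ and $\int|G_l|^2b_k$ for $1\le l<k$ are at most $2^{-k}$.
\item[(d)] $G_k$ is a polynomial times $\cos(R'\xi_2)$ for some $R'\in(0,R)$, and $|(G_k(D)q)(0)|=|\Lambda(q)|$ for all $q\in\Pol$ of degree at most $k$.
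\item[(e)] $\int|G_k|^2(S[\bw]+b_0+\dots+b_k)\le2^{1-k}$ for every configuration $\bw$ that agrees with $\bw^k$ up to the index $J_k$.
\end{enumerate}
The families in (b) may change from one stage to the next, but the numbers $\beta_i$ do not. Within a stage, constants may depend on $k$ but not on $j$ or $s$.

\emph{Step 1: the new polynomial.} Choose $b_k$ satisfying (c) by scaling a bump function. By Lemma~\ref{lem:family}, choose a family $u_k$ with residue $p_k$. By \eqref{eq:costcont} we can fix $\beta_k>\Xi_{R_k}(u_k;\bw^{k-1})$.

\emph{Step 2: the hypersurface.} Let $N\ge k$ bound the degrees of $p_1,\dots,p_k$. By the parity of $\Lambda$, the polynomial $\sum_{|\alpha|\le N}\Lambda(x^\alpha)(\ii\xi)^\alpha/\alpha!$ becomes real after multiplication by $1$ or $\ii$. Call the result $P$. It is even or odd, and
\begin{equation}\label{eq:P}
 |(P(D)q)(0)|=|\Lambda(q)|\qquad(\deg q\le N).
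\end{equation}
Define $F$ by \eqref{eq:F}, with $n>N$ of the same parity as $P$.

If $i\le k$ and $R_i\ge R$, then $p_i$ and all its derivatives lie in $W_R$. By \eqref{eq:P}, $P(D)p_i=0$, and so $F(D)p_i=0$. By Lemma~\ref{lem:approx} and \eqref{eq:costcont}, we may replace these $u_i$ by families carried by $FU$ while keeping $\Xi_{R_i}(u_i;\bw^{k-1})<\beta_i$. Here $U$ is the product of the polynomials that the lemma provides.

Choose $R'\in(0,R)$ larger than every $R_i$ with $i\le k$ and $R_i<R$. Choose a polynomial $T$ with $T(\xi)U(\xi)\cos(R'\xi_2)=1+O(|\xi|^{N+1})$ at the origin, and put
\begin{equation}\label{eq:E}
 E(\xi)=T(\xi)F(\xi)U(\xi)\cos(R'\xi_2)=P(\xi)+O(|\xi|^{N+1}).
\end{equation}

\emph{Step 3: squeezing the shells.} Each of the finitely many frequencies \eqref{eq:carried} of the families replaced in Step~2 can be written, for large $s$, as $\pm\xi_s(a_l(s))$ with a fixed sign. For large $j$,
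\[
 |a_l(s)-a_l(\lambda_j)|\le C\ell_j\le\varepsilon_j\qquad(s\in I_j).
\]
Let $Z_j$ be the union of $Z=(\pi/R')(\Z+\frac12)^{d-1}$ and the points $a_l(\lambda_j)$. Since $FU$ is even or odd,
\begin{equation}\label{eq:vanish}
 E(\pm\xi_{\lambda_j}(a))=0\qquad(a\in Z_j).
\end{equation}
For a small $c_0>0$ independent of $j$, the weight
\[
 \tilde w_j=\varepsilon_j^2w_*+c_0\sum_{a\in Z_j}w_*(a)^2\,\varphi_{\varepsilon_j}(\cdot-a)
\]
is $j$-admissible.

Let $s\in I_j$ and $i\le k$. Expand $u_i(s,\cdot)$ on $\Delta_{R_i}$ in plane waves, using \eqref{eq:carried} if $R_i\ge R$ and Lemma~\ref{lem:waves}(iii) if $R_i<R$. By Lemma~\ref{lem:waves}(ii), each wave $e^{\ii\zeta\cdot x}$ that occurs has $\|e^{\ii\zeta\cdot x}\|_{s,R_i,\tilde w_j}\le Ce^{|\zeta|^{1/2}}$. Summing, and using $1/2<2/3$ in the second case, gives
\[
 \|u_i(s,\cdot)\|_{s,R_i,\tilde w_j}\le Ce^{C\sqrt s}.
\]
Choose $J>J_{k-1}$ so large that all of this holds for $j\ge J$, and that $Ce^{C\sqrt s-s^{3/5}}\le\beta_i/2$ for $s\ge\lambda_J$ and $i\le k$. Then the cost of each $u_i$ stays below $\beta_i$ when any of the entries $w_j^{k-1}$ with $j\ge J$ are replaced by $\tilde w_j$. Let $\tilde\bw$ be the configuration in which all of them are replaced.

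\emph{Step 4: the function $G_k$.} Let $\tau$ be the image under $h$ of the measure
\[
 |E|^2\big(S[\tilde\bw]+b_0+\dots+b_k\big)\dif\xi .
\]
It has no atoms and is carried by a bounded interval together with the $\pm I_j$. Lemma~\ref{lem:shell} shows that it is finite and satisfies the second bound in \eqref{eq:tau}.

To check the first bound, let $s\in I_j$, $a\in Z_j$ and $|\eta-a|\le\varepsilon_j$. Then $|\xi_s(\eta)-\xi_{\lambda_j}(a)|\le C\varepsilon_j$. Since $\nabla E$ grows polynomially on $\R^d$, \eqref{eq:vanish} gives $|E(\pm\xi_s(\eta))|\le C\varepsilon_j(j\langle a\rangle)^C$. The remaining part $\varepsilon_j^2w_*$ of $\tilde w_j$ already has the factor $\varepsilon_j^2$. Hence
\[
 \sum_\pm\int|E(\pm\xi_s(\eta))|^2\tilde w_j(\eta)\dif\eta\le Cj^C\varepsilon_j^2,
\]
and \eqref{eq:coarea} gives the first bound in \eqref{eq:tau}.

By Lemma~\ref{lem:dense} there is a polynomial $Q(s)=1+O(s^{N+1})$ with $\int|Q|^2\dif\tau\le2^{-k}$. Put $G_k=Q(h)E$. Then (d) follows from \eqref{eq:P} and \eqref{eq:E}. Since $G_k$ grows polynomially, Lemma~\ref{lem:shell} provides $J_k\ge J$ such that the shells with $j>J_k$ contribute at most $2^{-k}$ to $\int|G_k|^2S[\bw]$, whatever the configuration $\bw$. Let $\bw^k$ agree with $\tilde\bw$ up to the index $J_k$ and equal $w_*$ afterwards. Then (a) and (e) hold, and (b) holds by Step~3. This completes the stage.

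\emph{The kernel.} By (a), the entries of $\bw^k$ stabilise to a configuration $\bw$. For $0<t\le1$ put
\[
 S=b_0+t\Big(S[\bw]+\sum_{k\ge1}b_k\Big),\qquad \Phi=\check S .
\]
By Lemma~\ref{lem:shell} and (c), $S$ is even and positive and has all moments, and the series for $\Phi$ converges in $L^1$. So $\Phi$ is a smooth and strict kernel.

By (b) and \eqref{eq:inclusion}, $|\nu(p_i)|^2\le C_{p_i}\beta_i^2\int|\hat\nu|^2S[\bw^k]$ for all $k\ge i$ and all finitely supported $\nu$ on $\Delta_{R_i}$. Lemma~\ref{lem:shell} gives $S[\bw^k]\to S[\bw]$ in $L^1$, and $S[\bw]\le S/t$. Hence $p_i\in H(\Delta_{R_i})$ by \eqref{eq:criterion}. If $\rho(p)>R$, then $p\in W_r$ for some rational $r\ge R$, and so $p\in H(\Delta_R)$.

Conversely, let $R\in\mathcal R$ and let $q\in\Pol$ agree on $\Delta_R$ with $f=\check g$, where $\int|g|^2/S<\infty$. The function $f$ is smooth because $S$ has all moments. Let $k\ge\deg q$ be a stage with task $(R,\Lambda)$. The number $(G_k(D)f)(0)=\int G_kg$ is a linear combination of derivatives of $f$ at the points $(0,\pm R',0,\dots,0)$, which are interior to $\Delta_R$. It therefore equals $(G_k(D)q)(0)$. By (c), (d) and (e),
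\[
 |\Lambda(q)|^2\le\int|G_k|^2S\int\frac{|g|^2}S\le3\cdot2^{-k}\int\frac{|g|^2}S .
\]
Each task recurs infinitely often, so $\Lambda(q)=0$ for every task $(R,\Lambda)$. Thus $\rho(q)>R$.

Now let $R>0$ be arbitrary and suppose that $\rho(q)\le R$. There is $r\in\mathcal R$ with $\rho(q)\le r\le R$. We have just shown that $q\notin H(\Delta_r)$, so $q\notin H(\Delta_R)$. This proves \eqref{eq:exact} and Theorem~\ref{thm:radii}.

Finally, the Fej\'er means of any kernel are kernels with compactly supported spectral densities, and they converge to it in $L^1$ and uniformly. Take $\check b_0$ to be such a mean and let $t\to0$. This proves Theorem~\ref{thm:dense}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spaces}]
That (i) implies (ii) follows from the invariance of $H(\R^d)$. Assume (ii). Then $W$ is closed under differentiation, so the function $\rho$ equal to $\infty$ on $W$ and to $0$ elsewhere satisfies \eqref{eq:axioms}. Take the kernel in \eqref{eq:exact}. A bounded set $\Omega$ lies in some $[-R,R]^d$, so $W\subseteq H(\Omega)$. If $p\in\Pol\cap H(\Omega)$ and $\Omega$ contains $x_0+[-R,R]^d$, then $p(\cdot+x_0)\in H([-R,R]^d)$. Hence $p(\cdot+x_0)\in W$, and so $p\in W$.
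\end{proof}

\end{document}
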